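# CORRECTING SAMPLING JITTER WITH THE WIDTHS OF A GAUSSIAN NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Gaussian network whose centers are $N$ irregular sampling knots, one in each of $N$ equal cells of $[0,1]$, and whose coefficients are the samples of a signal divided by $N$. Only the widths remain free, and we ask whether they can make up for the irregularity of the knots. The widths may depend on the knots but not on the signal. Errors are worst-case over signals that vanish outside $[0,1]$ and have variation at most one. With a common width, the best $L_1$ error for the worst knots has order $N^{-1/2}$. With individual widths we show that (i) an $L_1$ error $O(\log N/N)$ is possible for all such knots (ii) this order is optimal for uniformly jittered knots, with probability tending to one (iii) in $L_p$, $1<p<\infty$, the optimal order is $(\sqrt{\log N}/N)^{1/p}$ for all such knots, equidistant or not.

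## 1. INTRODUCTION

A Gaussian radial-basis-function network is a sum of terms $a_k\,g(t-t_k,\sigma_k)$, where

$$g(t,\sigma)=\frac{1}{\sigma\sqrt{2\pi}}\,e^{-t^2/2\sigma^2}.$$

Ferreira [1] proposed a network that needs no training. Given knots such that

$$\frac{k-1}{N}<t_k<\frac kN, \tag{1}$$

its coefficients are read directly from the signal:

$$s_Nf(t)=\frac1N\sum_{k=1}^N f(t_k)\,g(t-t_k,\sigma_k). \tag{2}$$

He took all the widths equal to $\sigma$. For $f$ of bounded variation and vanishing outside $[0,1]$, he bounded the distance from (2) to the blurred signal $f*g(\cdot,\sigma)$ by $O(1/\sigma N)$. To approach $f$ itself one must let $\sigma$ tend to zero, and the rate $1/N$ is then lost.

Can that rate be recovered by giving each Gaussian its own width? This seems unlikely at first. Irregular knots misplace mass, and changing a width alters neither the mass of a Gaussian nor its center of mass. Nevertheless the rate can be recovered up to a logarithmic factor, whose exact worst-case order we determine. Section 2 finds the accuracy attainable with one width. Section 3 treats individual widths, and shows that they can make Gaussians of equal mass, at arbitrary knots (1), add up to a nearly constant function while most of them stay narrow.

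The usual remedies for irregular knots change the weights or the kernels. Shepard's method [2] divides by the sum of the kernels. The work closest to ours is that of Lanzara, Maz'ya and Schmidt [3], who extend Gaussian quasi-interpolation [4] to scattered knots, using approximate partitions of unity made of Gaussians multiplied by polynomials. Individual widths appear in the nonlinear approximation results of Hangelbroek and Ron [5] and Darrow [6], but there the centers and coefficients are also fitted to the signal. Ma, Wu and Yang [7] prove lower bounds for mixtures with a common width, in which the square root of a logarithm also occurs. Equal weights and individual widths are combined in variable kernel density estimation [8], where varying the widths can remove the leading bias term [9]. We know of no earlier result in which the widths alone cancel the irregularity of the knots, nor of sharp rates for (2).

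## 2. APPROXIMATION WITH A SINGLE WIDTH

Let $\mathcal B$ be the set of functions that vanish outside $[0,1]$ and have total variation at most one on $\mathbb R$. For given knots $T=\{t_k\}$ and widths, and $1\le p<\infty$, put

$$e_p=\sup_{f\in\mathcal B}\|f-s_Nf\|_{L_p(\mathbb R)}.$$

Denote by $E_p(T)$ the infimum of $e_p$ over all positive widths, and by $E_p^*(T)$ the infimum over equal widths.

We write $h=1/N$ and $g_k(t)=g(t-t_k,\sigma_k)$. The indicator function of $[0,a]$ is $f_a$, so that $f_a/2\in\mathcal B$ for $0\le a\le1$. The letters $c,C$ stand for positive constants that depend at most on $p$, and $\asymp$ means equality up to such factors. Throughout, $N$ exceeds a threshold that depends only on $p$.

Call a sequence $\{y_k\}$ *$\ell$-regular* if $\mathbb R$ can be partitioned into intervals of length $\ell$, each containing exactly one $y_k$. If $\psi$ is integrable and has total variation $V_\psi$, comparison on each interval gives

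$$\Big|\ell\sum_k\psi(y_k)-\int\psi\Big|\le\ell V_\psi,\qquad\text{and so}\qquad\Big|\ell\sum_kg(t-y_k,\sigma)-1\Big|\le\frac\ell\sigma. \tag{3}$$

This form of Koksma's inequality is the estimate used in [1]. The next two lemmas allow unequal widths.

**Lemma 1** *Extend the knots and widths to all $k\in\mathbb Z$, respecting (1), and let $F=h\sum_{k\in\mathbb Z}g_k$. Suppose that the knots split into finitely many groups, and that group $j$ is $\ell_j$-regular with widths in $[\rho_j/2,\rho_j]$, where $\rho_j\ge\ell_j$. Then*

$$e_p\le\|F-1\|_\infty+C\sum_j\frac h{\ell_j}\,\rho_j^{1/p}.$$

**Proof:** A function $f\in\mathcal B$ vanishes at the added knots, so

$$s_Nf(t)-f(t)=f(t)\,(F(t)-1)+h\sum_{k\in\mathbb Z}\big(f(t_k)-f(t)\big)g_k(t). \tag{4}$$

The first term has norm at most $\|F-1\|_\infty$. The variation of $f$ defines a measure $\nu$ of mass at most one with $|f(x)-f(y)|\le\nu([x,y])$. The second term is therefore bounded by $\int\Psi_a(t)\,d\nu(a)$, where

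$$\Psi_a(t)=h\sum_{|t-t_k|\ge|t-a|}g_k(t).$$

A term of this sum that belongs to group $j$ satisfies

$$g_k(t)\le2\sqrt2\,e^{-(t-a)^2/4\rho_j^2}\,g(t-t_k,\sqrt2\rho_j).$$

By (3), $\Psi_a(t)\le C\sum_j(h/\ell_j)\,e^{-(t-a)^2/4\rho_j^2}$. Minkowski's inequality completes the proof. ■

**Lemma 2** *If $0<\delta\le1/200$ and at least $N/8$ of the widths in (2) are $\delta$ or more, then $e_p\ge c\,\delta^{1/p}$.*

**Proof:** Let $X_k$ be a random variable with density $g_k$. Then

$$\int_{a-\delta}^as_Nf_a=h\sum_{t_k\le a}\Pr(a-\delta<X_k<a).$$

The values $a\ge t_k$ with $a-\delta<X_k<a$ form a set of length at most $\delta$, which is empty if $X_k\le t_k-\delta$. This last event has probability above $0.15$ when $\sigma_k\ge\delta$. Hence

$$\int_\delta^1\!\int_{a-\delta}^a(f_a-s_Nf_a)\,dt\,da\ \ge\ \delta(1-\delta)-\delta\Big(1-\frac1{60}\Big)\ \ge\ \frac\delta{100}.$$

For some $a$ the inner integral is at least $\delta/100$, and Hölder's inequality gives the result. ■

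**Proposition 1** *For $1\le p<\infty$, the supremum of $E_p^*(T)$ over the knots (1) has order $N^{-1/(p+1)}$.*

**Proof:** Put $\lambda=N^{-p/(p+1)}$. With the common width $\lambda$, Lemma 1 and (3) give $e_p\le h/\lambda+C\lambda^{1/p}$, which is the upper bound.

For the lower bound take

$$\xi=2\pi\lceil1/\lambda\rceil,\qquad y_k=(k-\tfrac12)h,\qquad t_k=y_k+\tfrac h4\sin\xi y_k.$$

If the common width $\sigma$ is at least $\lambda$, use Lemma 2. Otherwise $\sigma\xi\le4\pi$, and Taylor's formula gives

$$\int(s_Nf_1-f_1)\cos\xi t\,dt=e^{-\sigma^2\xi^2/2}\,h\sum_k\cos\xi t_k=e^{-\sigma^2\xi^2/2}\Big(-\frac{\xi h}8+O(\xi^2h^2)\Big).$$

The part of the integral outside $[-1,2]$ is $O(e^{-1/2\lambda^2})$. Thus $e_p\ge c\,\xi h\ge cN^{-1/(p+1)}$. ■

## 3. MAIN RESULT

**Theorem 1** *Let the knots $T$ satisfy (1).*

*(i) For $1<p<\infty$,*

$$E_p(T)\asymp\Big(\frac{\sqrt{\log N}}N\Big)^{1/p}.$$

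*(ii) For $p=1$,*

$$c\,\frac{\sqrt{\log N}}N\le E_1(T)\le C\,\frac{\log N}N.$$

*The order on the left is attained when the knots are the midpoints of the cells.*

*(iii) If the knots are independent and uniformly distributed in their cells, then $E_1(T)\asymp\log N/N$ with probability tending to one as $N\to\infty$.*

*A single choice of widths, depending only on $T$, gives the upper bounds displayed in (i) and (ii) for all $p$.*

The proof has three parts: the construction of the widths, a lower bound for all knots, and a lower bound for random knots.

### 3.1. The choice of the widths

We begin with widths arranged like the marks on a ruler, the $k$th being proportional to the largest power of two that divides $k$. We then perturb them, so that the Gaussians of each size cancel one octave of the error. For the moment the cells have unit length, and $G_v(x)=g(x,\sqrt v)$.

**Lemma 3** *There is an absolute constant $K\ge2$ with the following property. Let $n=2^J$, and let $x_k\in(k-1,k)$, $k\in\mathbb Z$, satisfy $x_{k+n}=x_k+n$. Let $j(k)$ be the largest $j\le J$ such that $2^j$ divides $k$. Then there are variances $v_k=v_{k+n}$, with*

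$$\tfrac12\le v_k/(K2^{j(k)})^2\le\tfrac32,$$

*such that the Fourier series of $H(x)=\sum_kG_{v_k}(x-x_k)$ contains no term $e^{i\xi x}$ with $0<|\xi|\le1/K$.*

**Proof:** All constants in this proof are independent of $K\ge2$, and $\|\cdot\|$ is the sup norm. Put $r_j=K2^j$ and $\gamma_j=G_{r_j^2}$ for $0\le j\le J$. The set $\Lambda_j=\{k:j(k)=j\}$ is an arithmetic progression. Its difference is $d_j=2^{j+1}$ for $j<J$, and $d_J=2^J$. The corresponding knots are $d_j$-regular, and

$$\sum_j1/d_j=1,\qquad d_j\le2r_j/K.$$

*The filters.* Fix a smooth, real, even function $\chi$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $D_j$ be the filter with frequency response $\zeta(r_j\xi)$, where

$$\zeta(\xi)=\big(\chi(\xi)-\chi(2\xi)\big)e^{\xi^2/2}.$$

We apply these filters to functions of period $n$. The operator $Y\mapsto\sum_j\gamma_j*D_jY$ has response $\chi(K\xi)-\chi(2Kn\xi)$. This equals one at every frequency $\xi\in(2\pi/n)\mathbb Z$ with $0<|\xi|\le1/K$.

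The functions $\zeta(\xi)/\xi^q$ are smooth and compactly supported, so

$$\|D_jY\|\le Cr_j^q\,\|Y^{(q)}\|,\qquad q=0,1,2. \tag{5}$$

Write $\|Y\|_{(i)}=\|Y\|/r_i+r_i\|Y''\|$. Using (5) with $q=0$ for $i\le j$ and with $q=2$ for $i>j$, and summing two geometric series, we get

$$\Big\|D_j\sum_iY_i\Big\|\le Cr_j\max_i\|Y_i\|_{(i)}. \tag{6}$$

*The unperturbed sum.* Let $H_0$ be the sum $H$ with $v_k=r_{j(k)}^2$. The function

$$\Theta_j(x)=\sum_{k\in\Lambda_j}\gamma_j(x-k)-1/d_j$$

has period $d_j$ and mean zero, and $\|\Theta_j\|\le1/r_j$ by (3). Hence $\Theta_j=U_j''/2$, where $U_j$ has period $d_j$ and $\|U_j\|_{(j)}\le C$. Moreover, $H_0-1-\sum_j\Theta_j$ is the derivative of

$$Q(x)=\sum_j\sum_{k\in\Lambda_j}\int_{x_k}^k\gamma_j(x-y)\,dy,$$

and (3) shows that $0\le Q\le\sum_j2/d_j=2$. Let $U_*$ be a periodic primitive of $2Q$ minus its mean, and put $U=U_*+\sum_jU_j$. Applying (5) with $q=1$ to $U_*$, and (6) to the other terms, we obtain

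$$H_0-1=U''/2,\qquad\|D_jU\|\le Br_j/2, \tag{7}$$

for an absolute constant $B\ge1$.

*The perturbation.* Consider tuples $W=(W_0,\dots,W_J)$, where $W_j$ is a real trigonometric polynomial of period $n$ with frequencies $|\xi|\le2/r_j$. Give them the norm $|W|=\max_j\|W_j\|/r_j$. For $|W|\le B$ set

$$v_k=r_j^2+d_jW_j(x_k),\qquad k\in\Lambda_j.$$

If $K\ge4B$, then $|v_k-r_j^2|\le2Br_j^2/K\le r_j^2/2$, as required. Since $\partial_vG_v=G_v''/2$,

$$H-1=\frac12\Big(U+\sum_jR_j(W)+\sum_j\gamma_j*W_j\Big)'', \tag{8}$$

where

$$R_j(W)(x)=\sum_{k\in\Lambda_j}\int_{r_j^2}^{v_k}G_v(x-x_k)\,dv-(\gamma_j*W_j)(x).$$

Clearly $R_j(0)=0$. We claim that, for $|W|,|\tilde W|\le B$,

$$\|R_j(W)-R_j(\tilde W)\|_{(j)}\le\frac{CB}K\,|W-\tilde W|. \tag{9}$$

Put $Y=W_j-\tilde W_j$ and $\alpha=|W-\tilde W|$. Then $\|Y\|\le\alpha r_j$, and $\|Y'\|\le2\alpha$ by Bernstein's inequality. The difference in (9) equals

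$$\sum_{k\in\Lambda_j}\int_{\tilde v_k}^{v_k}(G_v-\gamma_j)(x-x_k)\,dv+\Big[d_j\sum_{k\in\Lambda_j}Y(x_k)\gamma_j(x-x_k)-(\gamma_j*Y)(x)\Big].$$

Let $q$ be $0$ or $2$. In the first sum $|v_k-\tilde v_k|\le d_j\alpha r_j$, and the heat equation gives the pointwise bound

$$|(G_v-\gamma_j)^{(q)}|\le CBK^{-1}r_j^{-q}\,G_{2r_j^2}.$$

By (3), the $q$th derivative of that sum is at most $CBK^{-1}\alpha r_j^{1-q}$ in modulus. For the bracket, apply (3) to $y\mapsto Y(y)\gamma_j^{(q)}(x-y)$, whose variation is at most $C\alpha r_j^{-q}$. The resulting bound is $Cd_j\alpha r_j^{-q}\le CK^{-1}\alpha r_j^{1-q}$. This proves (9).

*The fixed point.* Define

$$\Phi(W)_j=-D_j\Big(U+\sum_iR_i(W)\Big).$$

By (7), $|\Phi(0)|\le B/2$. By (6) and (9), $\Phi$ has Lipschitz constant at most $CB/K$ on the ball $|W|\le B$. Choose $K\ge4B$ so that this is at most $1/2$. Then $\Phi$ is a contraction of the ball into itself. At its fixed point, $\sum_j\gamma_j*W_j$ cancels $U+\sum_jR_j(W)$ at all frequencies with $0<|\xi|\le1/K$. The lemma follows from (8). ■

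**Proof of the upper bounds:** Choose $n=2^J$ with $N\le n<2N$. Put $x_k=Nt_k$ for $1\le k\le N$ and $x_k=k-\frac12$ for $N<k\le n$, and extend periodically. With the variances of Lemma 3, take

$$\sigma_k=h\sqrt{v_k+\tau},\qquad\tau=4K^2\log N. \tag{10}$$

The function $F$ of Lemma 1 then satisfies $F(hx)=(H*G_\tau)(x)$. Since $H$ is positive with mean one, its Fourier coefficients have modulus at most one. Summing over the frequencies in $(2\pi/n)\mathbb Z$,

$$\|F-1\|_\infty\le\sum_{|\xi|>1/K}e^{-\tau\xi^2/2}\le Cn\,e^{-\tau/2K^2}\le C/N.$$

Lemma 1 applies with $\ell_j=hd_j$ and $\rho_j=h(\tau+3r_j^2/2)^{1/2}$, and gives

$$e_p\le\frac CN+C\sum_{j=0}^J2^{-j}\Big(\frac{\sqrt{\log N}+2^j}N\Big)^{1/p}.$$

This is at most $C(\sqrt{\log N}/N)^{1/p}$ if $p>1$, and at most $C\log N/N$ if $p=1$.

For the midpoints, take all widths equal to $\sqrt{\log N}/N$. Poisson's formula gives $\|F-1\|_\infty\le C/N$, and Lemma 1 gives $e_1\le C\sqrt{\log N}/N$. ■

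### 3.2. A lower bound for all knots

From now on the widths are arbitrary. Put

$$P=s_Nf_1=h\sum_{k=1}^Ng_k,\qquad\eta=\int_0^1|P-1|\le2e_p.$$

We use the variation-diminishing property of the Gaussian [10]: convolution with it does not increase the number of sign changes of a signed measure whose variation on unit intervals is bounded. The device of inserting Gaussians in order of decreasing width comes from Kalai, Moitra and Valiant [11].

**Proof of the lower bounds in (i) and (ii):** Let $M=4N$ and $\kappa=N^{-1/(4p)}$. Define $\delta$ by $e^{-2\pi^2M^2\delta^2}=\kappa$, so that $\delta\asymp\sqrt{\log N}/N$. If $\eta>\kappa^2$, the bounds hold already. If at least $N/8$ widths exceed $\delta$, they follow from Lemma 2. We assume that neither happens and derive a contradiction.

The function

$$u(t)=h\sum_{\sigma_k>\delta}g\Big(t-t_k,\sqrt{\sigma_k^2-\delta^2}\Big)$$

has integral at most $1/8$, so the set $\{u\ge1/2\}$ has measure at most $1/4$. By averaging over $\theta$, some lattice $\theta+\mathbb Z/M$ has at most $M/4=N$ points in this set. Let

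$$w(t)=\frac1{2M}\sum_{i\in\mathbb Z}g(t-\theta-i/M,\delta)=\frac12+\sum_{i\ge1}\kappa^{i^2}\cos2\pi iM(t-\theta).$$

We count the sign changes of $P-\frac12-w$ in two ways.

First, build this function by heat flow from the constant $-\frac12$. As a parameter $\rho$ decreases to zero, a term of width $\sigma$ enters as a point mass when $\rho=\sigma$, and afterwards has width $(\sigma^2-\rho^2)^{1/2}$. The flow creates no sign changes, and each point mass creates at most two. The negative masses that form $-w$ enter when the density is $u-\frac12$, so those at points where $u<\frac12$ create none. There are thus at most $2N+2N=4N$ sign changes.

Second, $[0,1]$ contains at least $2M-2$ successive intervals of length $1/(3M)$ on which $|w-\frac12|\ge\kappa/4$, with alternating signs. On each of them $P-\frac12-w$ takes the sign of $\frac12-w$ somewhere, unless $|P-1|\ge\kappa/4$ throughout the interval. There are at most $12M\eta/\kappa=o(N)$ such exceptions. This gives at least $8N-o(N)$ sign changes, a contradiction. ■

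### 3.3. Random knots

The idea is that slow fluctuations of the knots force some Gaussians to be wide. A wide Gaussian leaves a deficit of mass at its own center, which narrower ones must fill. These leave deficits in turn, so every octave of widths contributes to the error. The next lemma measures the deficits.

Given non-overlapping intervals, their *parabolic function* $\varphi$ equals $(t-a)(b-t)$ on each interval $[a,b]$ and vanishes elsewhere.

**Lemma 4** *Let $\varphi$ be the parabolic function of finitely many intervals in $[0,1]$, each of length at least $\delta$, with total length $L$. Let the finite set $A$ contain an endpoint of each interval, and let $\delta\le\sigma_x\le1$ for $x\in A$. Then, for an absolute constant $c_1>0$,*

$$\sum_{x\in A}\int\varphi(t)\,g(t-x,\sigma_x)\,dt\ge c_1L^2\delta.$$

**Proof:** Assign to each interval $I$ one of its endpoints $x\in A$. If $\sigma_x\le|I|$, then $\varphi\ge\sigma_x|I|/8$ at the points of $I$ whose distance to $x$ lies between $\sigma_x/4$ and $\sigma_x/2$. Such an interval contributes at least $c\delta|I|$. If these intervals have total length at least $L/2$, we are done, since $L\le1$.

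Otherwise consider the intervals with $\sigma_x>|I|$. Since $\sum_{i\ge0}2^{-i/2}<4$, there is an $r=2^i\delta$ such that those with length in $[r,2r)$ have total length at least $(L/8)\sqrt{\delta/r}$. Their assigned endpoints form a set $A'$ of size

$$n\ge L\,\delta^{1/2}r^{-3/2}/32.$$

For $x\in A'$, let $n_x$ be the number of points of $A'$ in $I_x=[x-\sigma_x,x+\sigma_x]$. Each of these points has its own interval, which lies within $3\sigma_x$ of $x$ and on which $\varphi$ has integral at least $r^3/6$. The term of the sum indexed by $x$ is therefore at least $c\,n_xr^3/\sigma_x$.

Call $x$ sparse if $n_x\le n\sigma_x/6$. Among the $I_x$ with $x$ sparse, choose a subfamily with the same union that covers no point more than twice. As $I_x\subset[-1,2]$, the radii in this subfamily add up to at most $3$. Hence at most $n/2$ points are sparse. The others contribute at least $cn^2r^3\ge cL^2\delta$. ■

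**Proof of (iii):** Only the lower bound remains, and we need only consider widths for which $e_1\le\log N/N$.

*Reduction to the mean width.* Apply $s_N$ to the indicators of $[0,a]$ and $[a,1]$, and measure the mass that falls on the wrong side of $a$. Each knot with $|t_k-a|\le\sigma_k$ contributes at least $0.15\,h$. Integration over $a\in[0,1]$ gives

$$e_1\ge c\,h\sum_k\min(\sigma_k,1). \tag{11}$$

In particular, at most $C\log N$ widths exceed one. We shall prove that, with probability tending to one, all the widths under consideration satisfy

$$\sum_k\min(\delta,\sigma_k^2/\delta)\ge c \tag{12}$$

for every $\delta=2^{-i}$ in $[N^{-0.9},N^{-0.7}]$. The sum of $\min(\delta,\sigma^2/\delta)$ over these $\delta$ is at most $4\min(\sigma,1)$. Summing (12) and using (11) then gives $e_1\ge c\log N/N$.

*A test inequality.* Define

$$Z(t)=\int_0^t\big(h\,\#\{k:t_k\le y\}-y\big)\,dy,\qquad\Delta(a,b)=(b-a)\big(Z(a)+Z(b)\big)-2\int_a^bZ.$$

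Note that $|\Delta(a,b)|$ is at most $2(b-a)$ times the oscillation of $Z$ on $[a,b]$. For the parabolic function of intervals $[a,b]\subset[0,1]$, two integrations by parts give

$$h\sum_k\varphi(t_k)-\int\varphi=\sum\Delta(a,b).$$

Call a knot *wide* if $\sigma_k>\delta$. Suppose that the intervals have length at most $\lambda$ and no wide knot in their interiors. Then $\varphi$ vanishes at the wide knots. For the other knots we use $\int\varphi g_k\ge\varphi(t_k)-\sigma_k^2$, which is Jensen's inequality for the convex function $\varphi(t)+t^2$. Since $\int\varphi P\le\int\varphi+\eta\lambda^2$ and $N\eta\le2\log N$, we find

$$\sum_{\sigma_k\le\delta}\sigma_k^2\ \ge\ N\sum\Delta(a,b)+\sum_{\sigma_k>\delta}\int\varphi g_k-2\lambda^2\log N. \tag{13}$$

*Good blocks.* Let $0<\epsilon\le1$ be an absolute constant, fixed below. Put $m=\lfloor(\epsilon\delta N)^2\rfloor$ and $\lambda=mh$. Uniformly over our range of $\delta$,

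$$m\to\infty,\qquad\lambda\le N^{-0.4},\qquad\lambda^2\le\delta N^{-0.1},\qquad\epsilon\delta/2\le h\sqrt m\le\epsilon\delta.$$

The last term of (13) is therefore $o(\delta)$. Form $\lfloor1/\lambda\rfloor$ consecutive blocks of $m$ cells. Call a block $[a,a+\lambda]$ *good* if the oscillation of $Z$ on it is less than $h^2\sqrt m$ and

$$\Delta(a,a+\lambda)>\lambda h^2\sqrt m/10.$$

The increment of $Z$ across cell $k$ is $h\big((k-\frac12)h-t_k\big)$, and $|Z'|\le h$. By Donsker's theorem [12], the process

$$\frac{Z(a+\lambda y)-Z(a)}{h^2\sqrt m},\qquad0\le y\le1,$$

converges in law in $C[0,1]$ to Brownian motion divided by $\sqrt{12}$. The two conditions for a good block define an open set of paths. This set contains $-\frac12\sin\pi y$, so it has positive probability in the limit. For large $m$ a block is thus good with probability at least $2\beta$, where $\beta>0$ is absolute and does not depend on $\epsilon$. We now fix

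$$\epsilon=\min(1,\ c_1\beta^2/64).$$

Whether a block is good depends only on its own knots, so the blocks are independent. By Chebyshev's inequality, the good blocks have total length at least $\beta$, except with probability $O(N^{-0.4})$. With probability tending to one, this holds for all $O(\log N)$ values of $\delta$ at once. This event does not involve the widths, and we assume that it occurs.

*Proof of (12).* If there are at least $\beta/(16\delta)$ wide knots, (12) is immediate. Suppose that there are fewer. It suffices to show that the left side of (13) is at least $c\delta$.

If the good blocks without wide knots have total length at least $\beta/2$, use them as the intervals in (13). Then $N\sum\Delta\ge\beta\epsilon\delta/40$ and the middle term is nonnegative, which is enough.

Otherwise the good blocks that contain wide knots have total length at least $\beta/2$. Cut them at their wide knots, and use the pieces as the intervals in (13). The bound on the oscillation gives

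$$N\sum\Delta\ge-2\epsilon\delta.$$

Every piece has a wide knot as an endpoint, so there are at most $\beta/(8\delta)$ pieces. Those shorter than $\delta$ have total length at most $\beta/8$. Those with an endpoint whose width exceeds one have total length $O(\lambda\log N)=o(1)$. The remaining pieces have total length at least $\beta/4$, and Lemma 4 gives

$$\sum_{\sigma_k>\delta}\int\varphi g_k\ge c_1\beta^2\delta/16\ge4\epsilon\delta.$$

The right side of (13) is thus at least $2\epsilon\delta-o(\delta)$. This proves (12), and completes the proof of Theorem 1. ■

The widths (10) are computed once, from the knots alone, by an iteration that converges geometrically. They also give a bound in the sup norm. If $f$ vanishes outside $[0,1]$ and has Lipschitz constant one on $\mathbb R$, group $j$ contributes at most $Ch\rho_j/\ell_j$ to the sum in (4), because $|y|\,g(y,\rho)\le C\rho\,g(y,\sqrt2\rho)$. Hence $\|f-s_Nf\|_\infty=O(\log N/N)$.

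The lower bounds concern widths chosen before the signal is known. We have not determined whether widths that depend on the signal can remove the logarithms.

For signals of bounded variation, then, the widths alone lower the worst-case $L_1$ error of (2) from order $N^{-1/2}$ to order $\log N/N$. Compared with equidistant sampling, random jitter costs a factor of order $\sqrt{\log N}$ in $L_1$. In $L_p$ with $1<p<\infty$, no jitter allowed by (1) costs more than a constant factor.
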